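# A SIGN LAW FOR THE OPTIMAL VALUE FUNCTION IN ONE-PARAMETER ANALYTIC CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which functions occur, for small $\varepsilon>0$, as the optimal value of a feasible program whose objective and constraint functions are real analytic in $(x,\varepsilon)$ and convex in $x$. Here $\varepsilon$ is a single parameter and $x$ is confined to a ball. These functions are exactly the convergent Puiseux series in which every term that requires a new denominator has a negative coefficient. No constraint qualification or second-order condition is assumed. The proof rests on a Jensen inequality for an operator that rounds exponents up to integers. This inequality also shows that such a program always has an analytic feasible solution, and that it has an analytic optimal solution whenever its optimal value is analytic. For jointly convex programs, including the unconstrained ones that describe plane shadows of analytic convex hypersurfaces, we obtain a local classification up to the replacement of a series $\phi$ by $\varepsilon^2+\varepsilon^\ell\phi$ with $\ell$ large. For unconstrained problems with a compact solution set, the sign restriction remains valid for $C^\infty$ data.

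## 1. INTRODUCTION

This paper is about the program with one real parameter

$$\min_{x\in M}\ f(x,\varepsilon)\quad\text{s.t.}\quad g_i(x,\varepsilon)\le 0,\quad i=1,\dots,m,\qquad\qquad P(\varepsilon)$$

where $M$ is a closed ball contained in an open convex set $U\subset E^n$. We call $P(\varepsilon)$ an "analytic convex program" if $f$ and the $g_i$ are real analytic on $U\times(-\delta,\delta)$ and convex in $x\in U$ for each $\varepsilon\ge0$, and if the program is feasible for all small $\varepsilon>0$. An equation that is affine in $x$ counts as two inequalities. The feasible set, the solution set and the optimal value are denoted by $R(\varepsilon)$, $S^*(\varepsilon)$ and $f^*(\varepsilon)$. We ask which functions $f^*$ can occur near $\varepsilon=0$.

For small $\varepsilon>0$, the function $f^*$ is a convergent series $\sum c_e\varepsilon^e$ whose exponents are nonnegative rationals with a common denominator. As in the theory of plane curves, a nonzero term is called "characteristic" if its exponent lies outside the additive group generated by $1$ and the exponents of the preceding nonzero terms. Thus in

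$$\varepsilon-\varepsilon^{3/2}+\varepsilon^{5/2}-\varepsilon^{8/3}+\varepsilon^{17/6}$$

the second and fourth terms are characteristic. Our main result, Theorem 4.2, is the following sign law:

*A convergent series of this form is the optimal value function of an analytic convex program if and only if all of its characteristic terms have negative coefficients.*

The same argument shows that $R$ always has a selection that is analytic at $\varepsilon=0$ (Theorem 3.1), and that $S^*$ has one if and only if the series $f^*$ has only integer exponents (Corollary 3.4).

Fiacco and Kyparisis (1982) collected and extended the conditions on the data under which $f^*$ is convex or concave. They noted that their concavity results are difficult to carry over to inequality constraints. The sign law is a one-sided property of a different kind, which holds with any number of convex constraints: when $f^*$ first departs from an ordinary power series, it does so downward.

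Under linear independence, strict complementarity and second-order sufficiency, analytic data give analytic solutions [Fiacco (1983)]. Expansions of low order under weaker conditions are treated by Bonnans and Shapiro (2000). Without regularity assumptions, linear programs with rational data have rational solutions [Jeroslow (1973)], while nonlinear analytic programs lead to Puiseux expansions [see Coulomb, Filar and Szczechla (2000)]. We know of no earlier result that determines which expansions are compatible with convexity. The absence of fractional powers in Theorem 3.1 is analogous to the theorem of Rellich (1937) on eigenvalues of symmetric matrices.

We shall also consider the unconstrained problem

$$\min_{x\in U}\ f(x,\varepsilon),\qquad\qquad P_0(\varepsilon)$$

always assuming that the minimizers of $f(\cdot,0)$ form a nonempty compact subset of $U$. By convexity in $x$, minimizers then exist for small $\varepsilon$ and stay in a fixed compact subset of $U$. The boundary of a plane shadow of a smooth convex body is locally the graph of such an $f^*$, with $f$ jointly convex.

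Kiselman (1986) asked how smooth these shadows are. For bodies in $E^3$ he proved that a $C^\infty$ boundary gives a twice differentiable shadow, which need not be $C^2$, and that an analytic boundary gives a $C^{2,\alpha}$ shadow for some $\alpha>0$. Sedykh (1989) gave a further counterexample in higher dimension; see Pflug and Zwonek (2017) for a summary of results on shadows. A well-known related example, due to Kiselman (1987), is

$$\min_x\ \tfrac14x^4+\tfrac16(\varepsilon-x)^6=\tfrac16\varepsilon^6-\tfrac34|\varepsilon|^{20/3}+\cdots .$$

We show that the minus sign, the odd denominator and the even numerator in this example are forced for every characteristic term of every analytic shadow, in any dimension. Locally, and after multiplication by a high power of $\varepsilon$ and addition of $\varepsilon^2$, there are no other restrictions (Theorem 5.2). The restriction on signs also holds for $C^\infty$ bodies (Corollary 6.2).

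Besides elementary convex analysis, we use two standard facts [see Hironaka (1973) and van den Dries and Miller (1996)]. First, sets obtained from analytic inequalities on compact balls or boxes by finitely many Boolean operations and projections are subanalytic. Second, if $p$ is in the closure of a subanalytic set $A$, then there is an analytic arc $c$ with $c(0)=p$ and $c(s)\in A$ for small $s>0$. This is the curve selection lemma.

## 2. A JENSEN INEQUALITY FOR PUISEUX SERIES

A "Puiseux series" is a formal sum $a=\sum c_e\varepsilon^e$ with real coefficients and with exponents in $\{0,1/q,2/q,\dots\}$ for some positive integer $q$. Its "order" $v(a)$ is the least exponent present, with $v(0)=\infty$. We write $a>0$ if the leading coefficient is positive. For a convergent series this means that $a(\varepsilon)>0$ for small $\varepsilon>0$. A series is "integral" if all its exponents are integers. A "path" is a vector $\xi$ of Puiseux series, and $\xi(0)$ is its constant term.

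In this section $F(x,\varepsilon)$ is $C^\infty$ near $(\bar x,0)$ and convex in $x$ for $\varepsilon\ge0$. All derivatives are taken in $x$. If $\xi(0)=\bar x$, then $F[\xi]$ is the series obtained by substituting $(\xi,\varepsilon)$ into the Taylor series of $F$ at $(\bar x,0)$. For convergent $\xi$ it is the asymptotic expansion of $F(\xi(\varepsilon),\varepsilon)$, and it converges to this function when $F$ is analytic. For paths $\xi,\eta$ starting at $\bar x$ and real $\lambda\in[0,1]$, we have

$$F[\eta]\ge F[\xi]+\nabla F[\xi](\eta-\xi),\qquad F[\lambda\xi+(1-\lambda)\eta]\le\lambda F[\xi]+(1-\lambda)F[\eta].\tag{2.1}$$

Indeed, a leading term of the wrong sign would survive truncation of the paths at a high order, and Taylor's theorem would then contradict convexity.

The "defect" of an exponent $e$ is $\lceil e\rceil-e\in[0,1)$. The "component" $a_d$ of a series or path $a$ consists of its terms whose exponents have defect $d$. Only finitely many components are nonzero. The first lemma says that different components cannot cancel in the nonlinear part of a convex function.

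**Lemma 2.1**

Let $a$ be an integral path starting at $\bar x$, and put $h(y)=F[a+y]-F[a]-\nabla F[a]y$. Let $y$ be a path with $y(0)=0$ and with nonzero components $y_{d_1},\dots,y_{d_r}$. Write

$$H(z)=h\Big(\sum_i z_iy_{d_i}\Big)=\sum_{|\alpha|\ge2}H_\alpha z^\alpha .$$

Then $v(h(y))=\min_\alpha v(H_\alpha)$.

*Proof:* We may assume that $\gamma=\min v(H_\alpha)$ is finite. Since $v(H_\alpha)\ge|\alpha|\,v(y)$, the coefficient of $\varepsilon^\gamma$ in $H(z)$ is a nonzero real polynomial $p(z)$. We have $p(0)=0$, and by (2.1) $p$ is nonnegative and convex on $E^r$. We must show that $p(\mathbf 1)\ne0$, where $\mathbf 1=(1,\dots,1)$.

Suppose that $p(\mathbf 1)=0$. Then $p$ vanishes on the segment from $0$ to $\mathbf 1$, and hence on the whole line through these points. A finite convex function that is constant on a line is constant on every parallel line [Rockafellar (1970, Cor. 8.6.1)]. Therefore

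$$\partial_1p+\dots+\partial_rp=0 .$$

The derivatives of $F$ along $a$ are integral series, so every exponent in $H_\alpha$ is congruent to $-\sum\alpha_jd_j$ modulo $1$. It follows that every monomial $z^\beta$ of $\partial_ip$ satisfies

$$\sum_j\beta_jd_j\equiv-\gamma-d_i\pmod 1 .$$

The $d_i$ are distinct modulo $1$, so no two of the polynomials $\partial_ip$ have a monomial in common. Hence each of them is zero, and $p=0$. This is a contradiction. ■

For real $N>1$, define the "rounding operator"

$$\rho_N\Big(\sum_e c_e\varepsilon^e\Big)=\sum_e c_e\,N^{(\lceil e\rceil-e)^2}\varepsilon^{\lceil e\rceil},\qquad\text{that is,}\qquad \rho_Na=\sum_d N^{d^2}\varepsilon^d a_d .$$

It acts on paths coordinatewise. Its values are integral, it fixes integral series, and it is linear over the ring of integral series. It also preserves convergence and constant terms.

If $a$ has leading term $c\varepsilon^\gamma$, where $\gamma$ has defect $d$, then

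$$\rho_Na=\big(c+o(1)\big)N^{d^2}\varepsilon^{\lceil\gamma\rceil}+\text{terms of higher order},\tag{2.2}$$

with $o(1)$ referring to $N\to\infty$. In particular, a given series $a$ has the same sign as $\rho_Na$ for all large $N$.

**Theorem 2.2**

For every path $\xi$ starting at $\bar x$ and all sufficiently large $N$,

$$F[\rho_N\xi]\le\rho_N\big(F[\xi]\big).$$

*Proof:* Apply Lemma 2.1 with $a$ the component of $\xi$ of defect $0$ and with $y=\xi-a$. All the $d_i$ are then positive. Since $F[a]$ and $\nabla F[a]$ are integral, the assertion is equivalent to $h(\rho_Ny)\le\rho_Nh(y)$. We have

$$h(\rho_Ny)=\sum_{|\alpha|\ge2}H_\alpha\,N^{\sum\alpha_id_i^2}\,\varepsilon^{\sum\alpha_id_i}.\tag{2.3}$$

If all $H_\alpha$ vanish, both sides are zero. Otherwise let $\gamma=\min v(H_\alpha)$, and let $d$ be its defect. By Lemma 2.1 and (2.1), $h(y)$ has leading term $c\varepsilon^\gamma$ with $c>0$. Thus $\rho_Nh(y)$ has the form (2.2).

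The series (2.3) is integral and has order greater than $\gamma$, so it has no term below $\varepsilon^{\lceil\gamma\rceil}$. Only the finitely many $\alpha$ with $\sum\alpha_id_i\le d$ contribute to the coefficient of $\varepsilon^{\lceil\gamma\rceil}$. Because $|\alpha|\ge2$, these satisfy

$$\sum\alpha_id_i^2<\Big(\sum\alpha_id_i\Big)^2\le d^2 .$$

That coefficient is therefore $o(N^{d^2})$. Hence $\rho_Nh(y)-h(\rho_Ny)$ has a positive leading coefficient for large $N$. ■

## 3. ANALYTIC SELECTIONS OF THE FEASIBLE SET MAP AND THE SOLUTION SET MAP

We call $\bar x$ a "limit point" of $R$ if $\bar x=\lim x_j$, where $x_j\in R(\varepsilon_j)$, $\varepsilon_j>0$ and $\varepsilon_j\to0$. Limit points of $S^*$ are defined in the same way. Both exist because $M$ is compact.

The graphs of $R$ and $S^*$ over a small interval $\varepsilon>0$ are subanalytic. An arc supplied by the curve selection lemma can be reparametrized so that $\varepsilon=s^q$. Hence every limit point of $R$ is the start of a convergent path that is feasible for small $\varepsilon>0$, and every limit point of $S^*$ is the start of one that is optimal. In particular, $f^*$ is a convergent Puiseux series for small $\varepsilon>0$.

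**Theorem 3.1**

Let $P(\varepsilon)$ be an analytic convex program and let $\bar x$ be a limit point of $R$. Then there is a map $x(\varepsilon)$, analytic at $0$, such that $x(0)=\bar x$ and $x(\varepsilon)\in R(\varepsilon)$ for all small $\varepsilon\ge0$.

*Proof:* Include the convex quadratic inequality defining $M$ among the constraints. Let $\xi$ be a convergent feasible path starting at $\bar x$. By Theorem 2.2 and (2.2), for large $N$ we have

$$g_i[\rho_N\xi]\le\rho_N(g_i[\xi])\le0\quad\text{for every } i .$$

Take $x=\rho_N\xi$. ■

**Example 3.2**

Convexity of the sets $R(\varepsilon)$ is not enough. The constraint $(x^3-\varepsilon)^2\le0$ is quasiconvex in $x$ and forces $x=\varepsilon^{1/3}$. For $\varepsilon>0$, the linear matrix inequalities

$$\begin{pmatrix}1&x\\x&\varepsilon\end{pmatrix}\succeq0,\qquad\begin{pmatrix}\varepsilon x&\varepsilon\\\varepsilon&x\end{pmatrix}\succeq0$$

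force $x=\varepsilon^{1/2}$. Analyticity is also needed. The function $e^{-1/\varepsilon}(x-\varepsilon^{1/2})^2$, extended by zero to $\varepsilon\le0$, is $C^\infty$ and convex in $x$, and as a constraint it again forces $x=\varepsilon^{1/2}$. In each case, minimizing $x$ violates the sign law.

Finally, the equation $(\varepsilon_1^2+\varepsilon_2^2)x=\varepsilon_1^3$ shows that Theorem 3.1 fails with two parameters.

**Proposition 3.3**

Let $P(\varepsilon)$ be an analytic convex program and let $\bar x$ be a limit point of $S^*$. For every sufficiently large $N$ there is an analytic feasible path $x$ starting at $\bar x$ such that

$$f^*\le f[x]\le\rho_Nf^* .$$

*Proof:* In the proof of Theorem 3.1, choose $\xi$ optimal and apply Theorem 2.2 to $f$ as well. ■

**Corollary 3.4**

Let $P(\varepsilon)$ be an analytic convex program and let $q\ge1$ be an integer. For small $\varepsilon>0$, the optimal value is a convergent power series in $\varepsilon^{1/q}$ if and only if some optimal solution is. That solution can be chosen to start at any limit point of $S^*$.

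*Proof:* The "if" part is clear. For the converse, substitute $\varepsilon=s^q$ to reduce to $q=1$. Then $\rho_Nf^*=f^*$, so the path in Proposition 3.3 is optimal. ■

## 4. CHARACTERIZATION OF THE OPTIMAL VALUE FUNCTION

We first set up the notation for constructing programs with a prescribed value. Let $\phi$ be a convergent Puiseux series with characteristic terms $-\tau_1,\dots,-\tau_r$, where $r\ge1$ and

$$\tau_j=b_j\varepsilon^{\gamma_j},\qquad b_j>0,\qquad 0<\gamma_1<\dots<\gamma_r .$$

Write the group generated by $1,\gamma_1,\dots,\gamma_i$ as $q_i^{-1}\mathbb Z$, and put $q_0=1$ and $q=q_r$. Let $\mathcal O_i$ be the ring of convergent power series in $\varepsilon^{1/q_i}$. Let $K$ be the field of germs at $0$ of real meromorphic functions of $\varepsilon$. Cutting $\phi$ before each characteristic term gives

$$\phi=\phi_0-B_1-\dots-B_r,$$

where $\phi_0$ is a polynomial and $B_i\in\mathcal O_i$ has leading term $\tau_i$.

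For $x\in E^r$ we use the scaled variables

$$u_j=x_j/\tau_j,\qquad w_j=u_j^{2q},\qquad W_i=1+w_1+\dots+w_i .$$

Both $w_j$ and $W_i$ belong to $K[x]$. A polynomial in $u$ is "admissible" if every exponent in each of its monomials is either $0$ or at least $2q$.

**Lemma 4.1**

For $j\le i$, let $\xi_j\in\mathcal O_j$ have order $\gamma_j$, and let $\eta\in\mathcal O_i$ have positive order. Then there is $Q\in K[x_1,\dots,x_i]$ with $Q(\xi)=\eta$. As a polynomial in $u$, it is admissible and of degree less than $3qr$, and its coefficients are elements of $\mathcal O_i$ of positive order.

*Proof:* Consider the $q_i$ multi-indices $\alpha$ with $2q\le\alpha_j<2q+q_j/q_{j-1}$ for $j\le i$. The class of $\gamma_j$ generates the cyclic group $q_j^{-1}\mathbb Z/q_{j-1}^{-1}\mathbb Z$. Hence the orders $\sum\alpha_j\gamma_j$ of the products $\xi^\alpha$ are distinct modulo $1$.

It follows that the nonzero summands of any sum $\sum c_\alpha\xi^\alpha$ with $c_\alpha\in K$ have distinct orders. The $\xi^\alpha$ are thus linearly independent over $K$, and they form a basis of $K(\varepsilon^{1/q_i})$. In the expansion $\eta=\sum c_\alpha\xi^\alpha$, every summand has order at least $v(\eta)$. Take $Q=\sum c_\alpha x^\alpha$. ■

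We shall need the following estimates, in which $W=W_i$ and derivatives are taken in $u$ along a vector $z$. Let $\nu\ge3$ be an integer. Let $Z(u_1,\dots,u_i)$ be admissible, of degree at most $2q(\nu-2)$, with coefficients bounded by $L$ in absolute value. Then

$$\begin{gathered}|Z|\le cLW^{\nu-2},\qquad |DZ|\le cLW^{\nu-2}\sum_{j\le i}|u_j|^{q-1}|z_j|,\\ |D^2Z|\le cLW^{\nu-2}\sum_{j\le i}u_j^{2q-2}z_j^2,\qquad D^2(W^\nu)\ge W^{\nu-1}\sum_{j\le i}u_j^{2q-2}z_j^2,\end{gathered}\tag{4.1}$$

where $c$ depends only on $q,i,\nu$. The bounds on $Z$ hold because $\partial_jZ$ is divisible by $u_j^{q-1}$, $\partial_j\partial_kZ$ is divisible by $u_j^{q-1}u_k^{q-1}$, and $|u_j|\le W^{1/(2q)}$. The last bound follows from $D^2(W^\nu)\ge\nu W^{\nu-1}D^2W$.

**Theorem 4.2**

A function $\phi$ agrees for small $\varepsilon>0$ with the optimal value function of some analytic convex program if and only if it is given there by a convergent Puiseux series all of whose characteristic terms have negative coefficients. If there are $r\ge1$ such terms, then $r$ variables and $r$ constraints suffice, with data polynomial in $x$.

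*Proof:* *Necessity.* Let $c\varepsilon^\gamma$ be a characteristic term of $f^*$. After a substitution $\varepsilon=s^{q'}$, we may assume that $\gamma$ is the first noninteger exponent. Rounding fixes the earlier terms and sends all remaining terms to exponents at least $\lceil\gamma\rceil$. Hence $\rho_Nf^*-f^*$ has leading term $-c\varepsilon^\gamma$. By Proposition 3.3, $c<0$.

*Sufficiency.* If there is no characteristic term, minimize $\phi(\varepsilon)+x^2$. Otherwise use the notation above. Let $\xi_j\in\mathcal O_j$ be the solution of $\xi_j-\xi_j^2=B_j$ with $\xi_j(0)=0$. Its leading term is $\tau_j$, so $u\to\mathbf 1$ along $\xi$. Put $\nu=2r+2$ and

$$\psi=\phi_0+\sum_{j\le r}(x_j^2-x_j),\qquad G_i=W_i^\nu-(1+i)^\nu+\sum_{j\le i}x_j^2-Q_i .$$

Here $Q_i$ is supplied by Lemma 4.1 so that $G_i(\xi)=0$. Note that $\psi(\xi)=\phi$.

The coefficients of $Q_i$ in the variables $u$ tend to zero. By (4.1), $W_i^\nu-Q_i$ is convex on the whole space for small $\varepsilon>0$. Thus $G_i$ is convex, and its Hessian in $x_1,\dots,x_i$ is at least $2I$.

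We check that $\xi(\varepsilon)$ minimizes $\psi$ subject to $G_1,\dots,G_r\le0$. At this point, $\partial G_i/\partial u_j$ is zero for $j>i$, and for $j\le i$ it tends to $k_i=2q\nu(1+i)^{\nu-1}>0$. The stationarity equations are

$$\sum_{i\ge j}\lambda_i\frac{\partial G_i}{\partial u_j}=\tau_j(1-2\xi_j),\qquad j=1,\dots,r .$$

Solve them in the order $j=r,\dots,1$. Since $\tau_{j+1}=o(\tau_j)$, we obtain $\lambda_j\sim\tau_j/k_j>0$. By convexity,

$$\psi+\sum_i\lambda_iG_i\ge\phi\quad\text{on }E^r,\tag{4.2}$$

with equality at $\xi$. Take $f=\psi$, take $g_i$ to be $G_i$ multiplied by a power of $\varepsilon$ that removes its poles, and let $M$ be the unit ball. ■

A program is "jointly convex" if its functions are convex in $(x,\varepsilon)$. This is the classical assumption under which $f^*$ is convex [see Fiacco and Kyparisis (1982, Section 2)]. It imposes further restrictions on $f^*$, but they disappear when the singular terms are moved to high order.

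**Lemma 4.3**

Let $T\in K[x]$ have coefficients with poles of order at most $\kappa\ge0$. Suppose that $\nabla_x^2T\succeq I$ for all $x$ and all small $\varepsilon>0$. If $\ell\ge2\kappa+3$ is an integer, then $\frac12\varepsilon^2+\varepsilon^\ell T$ is analytic, and it is jointly convex for $|x|<2$ and small $\varepsilon\ge0$. If the hypothesis holds for both signs of $\varepsilon$ and $\ell$ is even, then so does the conclusion.

*Proof:* The $xx$ block of the Hessian is at least $|\varepsilon|^\ell I$. The mixed block is $O(|\varepsilon|^{\ell-\kappa-1})$, and the $\varepsilon\varepsilon$ entry is $1+o(1)$, uniformly for $|x|<2$. Since $2(\ell-\kappa-1)>\ell$, the Hessian is positive semidefinite for small $\varepsilon$. ■

**Corollary 4.4**

For a convergent Puiseux series $\phi$, the following are equivalent.

(a) All characteristic terms of $\phi$ have negative coefficients.

(b) For some integer $\ell\ge0$, the function $\varepsilon^2+\varepsilon^\ell\phi$ is, for small $\varepsilon>0$, the optimal value of an analytic convex program that is jointly convex for $\varepsilon\ge0$.

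(c) Statement (b) holds for every sufficiently large $\ell$, with a program that satisfies Slater's condition at $\varepsilon=0$.

*Proof:* Clearly (c) implies (b), and (b) implies (a) by Theorem 4.2. Assume (a). If there is no characteristic term, minimize $\varepsilon^2+\varepsilon^\ell\phi+x^2$ with $\ell\ge3$. Otherwise let $(x,t)$ range over the unit ball of $E^{r+1}$, and consider

$$\min\ t+\tfrac12\varepsilon^2+\varepsilon^\ell\psi\quad\text{s.t.}\quad\tfrac12\varepsilon^2\le t,\qquad\tfrac12\varepsilon^2+\varepsilon^\ell G_i\le t,\quad i=1,\dots,r .$$

For large $\ell$ this program is jointly convex, by Lemma 4.3 applied to each function in the variables on which it depends. The point $(0,\frac12)$ is strictly feasible at $\varepsilon=0$.

At a feasible point, the objective is at least $\varepsilon^2+\varepsilon^\ell(\psi+\max\{0,G_1,\dots,G_r\})$. Since $\sum\lambda_i<1$ for small $\varepsilon$, (4.2) shows that this is at least $\varepsilon^2+\varepsilon^\ell\phi$. Equality holds at $(\xi,\frac12\varepsilon^2)$. ■

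## 5. THE OPTIMAL VALUE FUNCTION OF THE UNCONSTRAINED PROBLEM

We now specialize to $P_0(\varepsilon)$, with $f$ analytic and convex in $x$ for both signs of $\varepsilon$. If there were two minimizers, then by analyticity the entire chord of $U$ through them would consist of minimizers. The compactness assumption excludes this. Thus the minimizer $x^*(\varepsilon)$ is unique for small $|\varepsilon|$, and the problem may be restricted to a small ball about $x^*(0)$.

We call a germ $\phi$ at $0$ a "shadow series" if it is a convergent power series in the real root $\varepsilon^{1/q}$ for some odd $q$, and each characteristic term is negative for both signs of $\varepsilon$. The latter condition says that the coefficient is negative and the exponent has an even numerator.

Without constraints, the multipliers of Section 4 must be replaced by functions of $x$. The following estimate controls the resulting loss of convexity.

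**Lemma 5.1**

Let $q\ge3$ be odd, and fix $i$, $\nu\ge3$ and $L$. There is a constant $C_0$ with the following property. If $C\ge C_0$ and $Z$ is as in (4.1), then $\Theta=u_i^{q+1}(C+W_i^\nu+Z)$ satisfies

$$D^2\Theta\ge(1+w_i)^\nu u_i^{q-1}z_i^2-C_0\sum_{j<i}(1+w_j)^{\nu+1}u_j^{q-1}z_j^2 .$$

*Proof:* Write $W=W_i$, and put

$$\theta=|u_i|^{(q-1)/2}|z_i|,\qquad\sigma_j=|u_i|^{(q+1)/2}|u_j|^{q-1}|z_j|\quad(j\le i).$$

Below, $c$ denotes constants independent of $C$. We have

$$D^2\Theta=q(q+1)(C+W^\nu+Z)\theta^2+2(q+1)u_i^qz_i\,D(W^\nu+Z)+u_i^{q+1}D^2(W^\nu+Z).$$

In the middle term, differentiating $W^\nu$ in $u_i$ contributes a positive multiple of $u_i^{3q-1}z_i^2$, which is nonnegative. By (4.1), the absolute value of the rest of that term is at most

$$cW^{\nu-1}\theta\sum_{j<i}w_j^{1/2}\sigma_j+cW^{\nu-2}\theta\sum_{j\le i}\sigma_j\ \le\ W^\nu\theta^2+cW^{\nu-2}\Big(\sigma_i^2+\sum_{j<i}(1+w_j)\sigma_j^2\Big).$$

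Applying (4.1) to the other two terms gives

$$D^2\Theta\ge\big(C+2W^\nu-cW^{\nu-2}\big)\theta^2+W^{\nu-2}(W-c)\sigma_i^2+\sum_{j<i}W^{\nu-2}\big(W-c(1+w_j)\big)\sigma_j^2 .$$

Since $\sigma_i^2=w_i\theta^2$, and the second term is negative only when $W$ is bounded, the first two terms together are at least $W^\nu\theta^2$ for large $C$.

The $j$th term of the last sum is negative only if $W\le c(1+w_j)$. In that case we use $u_i^{q+1}\le W$ and $u_j^{2q-2}\le(1+w_j)u_j^{q-1}$ to bound it below by $-c(1+w_j)^{\nu+1}u_j^{q-1}z_j^2$. ■

**Theorem 5.2**

(a) Consider $P_0(\varepsilon)$ with $f$ analytic and convex in $x$ for both signs of $\varepsilon$. Then the germ of $f^*$ at $0$ is a shadow series.

(b) Let $\phi$ be a shadow series. For every sufficiently large even $\ell$, the germ $\varepsilon^2+\varepsilon^\ell\phi$ is the optimal value function of a problem $P_0(\varepsilon)$ in which $f$ is analytic and jointly convex near the origin and $f(\cdot,0)$ has the unique minimizer $0$.

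*Proof:* (a) For $\varepsilon>0$, write $x^*=\xi(s)$ with $\varepsilon=s^q$, where $\xi$ is analytic and $q$ is as small as possible. The identity $\nabla f(\xi(s),s^q)=0$ extends to $s<0$, so $\xi(s)$ is optimal there too. If $q$ were even, uniqueness would give $\xi(-s)=\xi(s)$, contrary to the choice of $q$. Hence $q$ is odd, and one series represents $f^*$ on both sides of $0$. Now apply Theorem 4.2 to $f(x,\varepsilon)$ and to $f(x,-\varepsilon)$.

(b) The case without characteristic terms is handled as in Corollary 4.4. Otherwise use the notation of Section 4. Now $q$ is odd and $\tau_j>0$ for both signs of $\varepsilon\ne0$. Put $\nu_i=3r+3-i$ and

$$\Omega_i=W_i^{\nu_i}-(1+i)^{\nu_i}-\nu_i(1+i)^{\nu_i-1}(W_i-1-i).$$

The value and gradient of $\Omega_i$ vanish at $u=\mathbf 1$. Given $\ell$, choose a positive integer $J$ with $(2J-1)\gamma_1>\ell$. With a constant $C$ to be fixed below, we seek $A_i\in K[x_1,\dots,x_i]$ and set

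$$T_i=\frac{\tau_i}{qC}\Big(u_i^{q+1}(C+A_i)-(q+1)Cu_i\Big).$$

This belongs to $K[x]$, because $\tau_iu_i=x_i$ and $\tau_i^q\in K$.

*Value and stationarity.* We require $T_i+x_i^2+\varepsilon^{-\ell}x_i^{2J}$ to have value $-B_i$ and zero gradient at $u=\mathbf 1$. With derivatives taken in $u$, this means

$$A_i(\mathbf 1)=\frac{qC}{\tau_i}\big(\tau_i-B_i-\tau_i^2-\varepsilon^{-\ell}\tau_i^{2J}\big),\qquad\partial_jA_i(\mathbf 1)=0\quad(j<i),$$

$$\partial_iA_i(\mathbf 1)=-(q+1)A_i(\mathbf 1)-qC\big(2\tau_i+2J\varepsilon^{-\ell}\tau_i^{2J-1}\big).$$

All the prescribed quantities lie in $\mathcal O_i$ and have positive order. We meet the requirements with

$$A_i=\Omega_i+Q_{i0}+\sum_{j=1}^i(w_j-1)Q_{ij},$$

using Lemma 4.1 with $\xi=\tau$. First choose $Q_{i0}$ to give the value. Its partial derivatives at $\mathbf 1$ again lie in $\mathcal O_i$ and have positive order. Then choose each $Q_{ij}$ to correct the $j$th derivative, to which it contributes $2qQ_{ij}(\mathbf 1)$.

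*Convexity in $x$.* The polynomial $Z_i=A_i-W_i^{\nu_i}$ is admissible and has degree at most $3qr+2q\le2q(\nu_i-2)$. As $\varepsilon\to0$, its coefficients tend to those of $\Omega_i-W_i^{\nu_i}$. They are therefore eventually bounded by a number $L$ independent of $C$, $\ell$ and $J$. Fix $C$ at least as large as the constants $C_0$ of Lemma 5.1 for $i=1,\dots,r$. Since $\nu_i+1\le\nu_j$ for $j<i$, that lemma gives

$$qC\,D^2\sum_iT_i\ge\sum_j\Big(\tau_j-C\sum_{i>j}\tau_i\Big)(1+w_j)^{\nu_j}u_j^{q-1}z_j^2\ge0$$

for small $\varepsilon\ne0$. Thus $T=\phi_0+|x|^2+\sum T_i$ satisfies $\nabla_x^2T\succeq2I$.

*Joint convexity.* In the variables $u$, each $T_i$ has bounded coefficients and degree at most $q+1+2q\nu_1$. The coefficients of $T$ in the variables $x$ therefore have poles of order at most $\kappa=(q+1+2q\nu_1)\gamma_r$. This number does not depend on $\ell$. For even $\ell\ge2\kappa+3$, Lemma 4.3 shows that

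$$f=\varepsilon^2+\sum_ix_i^{2J}+\varepsilon^\ell T$$

is analytic and jointly convex near the origin. We have $f(x,0)=\sum x_i^{2J}$. For small $\varepsilon\ne0$, the point $x=\tau$ is stationary, with value $\varepsilon^2+\varepsilon^\ell\phi$. ■

There is also a consequence for several parameters. A map is "arc-analytic" if its composition with every analytic arc is analytic.

**Corollary 5.3**

Consider $P_0(\varepsilon)$ with a vector parameter, where $f$ is analytic and convex in $x$. Near $\varepsilon=0$, the minimizer $x^*$ is arc-analytic if and only if $f^*$ is.

*Proof:* The "only if" part is clear. Suppose that $f^*$ is analytic along an arc $\varepsilon(s)$. Corollary 3.4 gives an analytic path that is optimal for small $s>0$. The gradient of $f$ vanishes identically along this path. By uniqueness, the path equals $x^*(\varepsilon(s))$ for all small $|s|$. ■

## 6. THE UNCONSTRAINED PROBLEM WITH INFINITELY DIFFERENTIABLE DATA

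With $C^\infty$ data, minimizers may converge more slowly than every power of $\varepsilon$, so there may be no optimal Puiseux path to round. A bound of finite order can nevertheless be improved by one full order.

**Theorem 6.1**

Consider $P_0(\varepsilon)$ with one parameter, where $f$ is $C^\infty$ and convex in $x$ for $\varepsilon\ge0$. Let $\pi$ be a polynomial and let $k\ge0$ be an integer. If

$$\liminf_{\varepsilon\downarrow0}\ \varepsilon^{-k}\big(f^*(\varepsilon)-\pi(\varepsilon)\big)\le0,$$

then there are a polynomial path $x(\varepsilon)$ and a constant $C$ such that, for all small $\varepsilon\ge0$,

$$f^*(\varepsilon)\le f(x(\varepsilon),\varepsilon)\le\pi(\varepsilon)+C\varepsilon^{k+1}.$$

*Proof:* Subtracting $\pi$ from $f$, we may assume that $\pi=0$. There are $\varepsilon_j\downarrow0$ and $x_j\to\bar x\in U$ such that

$$\limsup_j\ \varepsilon_j^{-k}f(x_j,\varepsilon_j)\le0.\tag{6.1}$$

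We prove by induction on $k$ that (6.1) yields the required path, starting at $\bar x$. For $k=0$ the constant path works.

Let $k\ge1$. After translating $x$ by the path obtained for $k-1$, we may assume that $\bar x=0$ and $f(0,\varepsilon)\le C\varepsilon^k$. It suffices to find a path $y$ starting at $0$ for which $f[y]<0$ or $v(f[y])>k$. Indeed, Theorem 2.2 then gives $f[\rho_Ny]\le C\varepsilon^{k+1}$ for suitable $N$ and $C$, and we truncate $\rho_Ny$ after degree $k$.

We may therefore suppose that $f[y]\ge0$ for all paths starting at $0$. Let $V$ be the set of those paths with $v(f[y])\ge k$. It contains $0$.

*Step 1: the structure of $V$.* Let $y,y'\in V$. By (2.1), the series $f[y'+\lambda(y-y')]$ has order at least $k$ for every $\lambda\in[0,1]$. Each of its coefficients is a polynomial in $\lambda$. Comparing powers of $\lambda$ gives

$$v\big(D^if[y'](y-y')^i\big)\ge k\qquad\text{for all }i\ge0.\tag{6.2}$$

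Hence $V$ contains the line through any two of its points, so it is a real linear space. Taking $y'=0$ shows that $V$ is closed under multiplication by $\varepsilon^e$ for rational $e>0$.

The space $V$ also contains every component of each $y\in V$. To see this, take $F=f$ and $a=0$ in Lemma 2.1. By (6.2), both $\nabla f[0]y$ and $h(y)$ have order at least $k$. The series $\nabla f[0]y_d$ is a component of the former, and $v(h(y_d))\ge v(h(y))$ by the lemma. Thus $y_d\in V$.

For rational $e>0$, let $V_e$ be the space of integral paths $a$ such that $\varepsilon^ea\in V$. These spaces increase with $e$. They contain all integral paths of order at least $k$, so their codimensions are at most $nk$. Consequently there is a rational $\beta\in(0,1)$ with $V_e=V_\beta$ for $0<e\le\beta$.

*Step 2: minimization in a small ball.* Put $\mu(t,\varepsilon)=\min_{|x|\le t}f(x,\varepsilon)$. On the ball $|x|\le2\varepsilon^\beta$, a Taylor polynomial of sufficiently high degree approximates $f$ within $O(\varepsilon^{k+1})$. Apply curve selection to the minimizers of this polynomial on that ball. We obtain a convergent path $y$ with $v(y)\ge\beta$ and

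$$f(y(\varepsilon),\varepsilon)=\mu(2\varepsilon^\beta,\varepsilon)+O(\varepsilon^{k+1}).\tag{6.3}$$

Since $\mu\le f(0,\varepsilon)$, we have $y\in V$.

Write $y=\varepsilon^\beta a+y'$, where $\varepsilon^\beta a$ is the component with exponents congruent to $\beta$ modulo $1$. Then $a\in V_\beta$, $y'\in V$ and $v(y')>\beta$. For every rational $e\in(0,\beta]$, the path $y'+\varepsilon^ea$ lies in $V$. By (6.2),

$$v\big(D^if[y']a^i\big)\ge k-ie .$$

Letting $e\to0$, we see that these orders are all at least $k$. Taylor's formula now gives $v(f[y]-f[y'])\ge k+\beta$. Since $|y'(\varepsilon)|\le\varepsilon^\beta$ for small $\varepsilon$, it follows that

$$\mu(\varepsilon^\beta,\varepsilon)\le\mu(2\varepsilon^\beta,\varepsilon)+C\varepsilon^{k+\beta}.$$

*Step 3: comparison with the points $x_j$.* The function $\mu$ is convex and nonincreasing in $t$. The last inequality therefore gives

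$$\mu(t,\varepsilon)\ge\mu(2\varepsilon^\beta,\varepsilon)-C\varepsilon^kt$$

for all $t$ in a fixed interval $[0,t_0]$. Put $t=|x_j|$ and $\varepsilon=\varepsilon_j$. By (6.1) and (6.3), the coefficient of $\varepsilon^k$ in $f[y]$ is nonpositive. Since $y\in V$ and $f[y]\ge0$, we conclude that $v(f[y])>k$. ■

**Corollary 6.2**

Let $f$ be as in Theorem 6.1. Suppose that $f^*=\pi+c\varepsilon^\gamma+o(\varepsilon^\gamma)$ as $\varepsilon\downarrow0$, where $\pi$ is a polynomial and $\gamma>0$ is not an integer. Then $c\le0$. If $f^*$ has an asymptotic expansion as a Puiseux series, then all its characteristic terms have negative coefficients.

*Proof:* For the first statement, take $k=\lfloor\gamma\rfloor$ in Theorem 6.1. The second follows by the substitution used in the proof of Theorem 4.2. ■

**Example 6.3**

For large even $\ell$, both of the functions

$$\varepsilon^2-|\varepsilon|^{\ell+2/3}\qquad\text{and}\qquad\varepsilon^2+|\varepsilon|^{\ell+2/3}$$

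are semialgebraic, of class $C^\ell$, and strongly convex near $0$. By Theorem 5.2, the first is locally the optimal value function of a jointly convex analytic problem $P_0(\varepsilon)$. By Corollary 6.2, the graph of the second near $0$ is not part of the boundary of a plane shadow of any $C^\infty$ convex body, in any finite dimension.

## 7. CONCLUDING REMARKS

Section 2 contains the basic inequality. Passing to a convex polynomial of leading order, as in Lemma 2.1, is a familiar device in the study of convex hypersurfaces of finite type [Schulz (1991)]. A related phenomenon is that, for convex domains, singular complex curves give no higher order of contact than lines [McNeal (1992), Boas and Straube (1992)]. Those results assume convexity in all variables. The rounding operator and Theorem 2.2, which require no convexity in the parameter, appear to be new.

The existence of Puiseux expansions in Section 3 is standard. To our knowledge, the removal of fractional powers in Theorem 3.1 and Corollary 3.4 is new, as are the results of Sections 4 to 6 on signs and their converses. Theorem 4.2 is a complete local characterization for one-parameter analytic convex programs. Theorem 6.1 extends the necessary condition to unconstrained $C^\infty$ problems, and Example 3.2 shows that it does not extend to arbitrary $C^\infty$ constraints.

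For jointly convex programs, Corollary 4.4 and Theorem 5.2 classify germs only up to the replacement of $\phi$ by $\varepsilon^2+\varepsilon^\ell\phi$. Some such adjustment is needed, since $f^*$ must then be convex. We have not determined the least possible $\ell$. With several parameters, the sign law holds along every analytic arc of feasible parameters, but we do not have a characterization of $f^*$ in that case.

## REFERENCES

BOAS, H. P. and E. J. STRAUBE (1992). On equality of line type and variety type of real hypersurfaces in $\mathbb C^n$, *Journal of Geometric Analysis*, Vol. 2, pp. 95-98.

BONNANS, J. F. and A. SHAPIRO (2000). *Perturbation Analysis of Optimization Problems*. Springer, New York.

COULOMB, J.-M., J. A. FILAR and W. SZCZECHLA (2000). Asymptotic analysis of perturbed mathematical programs, *Journal of Mathematical Analysis and Applications*, Vol. 251, pp. 132-156.

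VAN DEN DRIES, L. and C. MILLER (1996). Geometric categories and o-minimal structures, *Duke Mathematical Journal*, Vol. 84, pp. 497-540.

FIACCO, A. V. (1983). *Introduction to Sensitivity and Stability Analysis in Nonlinear Programming*. Academic Press, New York.

FIACCO, A. V. and J. KYPARISIS (1982). Convexity and concavity properties of the optimal value function in parametric nonlinear programming. Serial T-471/82, Institute for Management Science and Engineering, The George Washington University.

HIRONAKA, H. (1973). Subanalytic sets. In *Number Theory, Algebraic Geometry and Commutative Algebra*, pp. 453-493. Kinokuniya, Tokyo.

JEROSLOW, R. G. (1973). Asymptotic linear programming, *Operations Research*, Vol. 21, pp. 1128-1141.

KISELMAN, C. O. (1986). How smooth is the shadow of a smooth convex body?, *Journal of the London Mathematical Society* (2), Vol. 33, pp. 101-109.

KISELMAN, C. O. (1987). Smoothness of vector sums of plane convex sets, *Mathematica Scandinavica*, Vol. 60, pp. 239-252.

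McNEAL, J. D. (1992). Convex domains of finite type, *Journal of Functional Analysis*, Vol. 108, pp. 361-373.

PFLUG, P. and W. ZWONEK (2017). Peak functions in $\mathbb C$-convex domains, arXiv:1710.00394.

RELLICH, F. (1937). Störungstheorie der Spektralzerlegung I, *Mathematische Annalen*, Vol. 113, pp. 600-619.

ROCKAFELLAR, R. T. (1970). *Convex Analysis*. Princeton University Press, Princeton, NJ.

SCHULZ, H. (1991). Convex hypersurfaces of finite type and the asymptotics of their Fourier transforms, *Indiana University Mathematics Journal*, Vol. 40, pp. 1267-1275.

SEDYKH, V. D. (1989). An infinitely smooth compact convex hypersurface with a shadow whose boundary is not twice differentiable, *Functional Analysis and Its Applications*, Vol. 23, pp. 246-248.
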